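# Robust Newsvendor Games with Exchangeable Demand Records: Incomplete Marginal Information Is Worth One Record in the Worst Case

Claude

*Autonomous unpublished manuscript*

In robust newsvendor games, retailers pool inventory knowing only some marginals of their joint demand distribution, and the core is often empty. We ask how many records of joint demand these marginals are worth. We allow arbitrary budget-balanced contracts, and call a contract $\alpha$-stable if no coalition is charged, in expectation, more than $\alpha$ times the mismatch cost of its best fixed order under the true distribution. Suppose that $n$ records and the current demand are exchangeable, and let $g_n$ be the largest probability of the binomial distribution with $n$ trials whose parameter is the critical ratio. Without marginal information, the best factor is exactly $\alpha_n=1/(1-g_n)$. For every cover that leaves some proper coalition outside all of its groups, the best factor that can be guaranteed for all marginal data is exactly $\alpha_{n+1}$. Neither factor depends on the number of retailers, and the second is attained by an explicit contract that uses only the records and the mean demands.

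*Key words*: Cooperative games; newsvendor games; Fréchet classes; approximate core; value of data

## 1. Introduction

Retailers who order together reduce the cost of mismatch between supply and demand. When their joint demand distribution is known, the remaining cost can be divided so that no coalition prefers to leave [11]. Doan and Nguyen [7] consider retailers who must reach an agreement before sharing any records of joint demand. These retailers know only the demand distributions of certain groups, which form a cover of the set of retailers. Under proportional profit sharing, the resulting robust game has a core solution if every proper coalition lies inside a group. It typically has none if the groups form a partition with three or more parts.

Retailers in this position can obtain two kinds of information. They can learn the distributions of more groups, or they can share a few observations of everyone's demand. What is the exchange rate between the two? To make this a question about information alone, we allow every possible ordering rule and every possible way of dividing the realized profit.

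We find an exact answer for the worst-case approximate core of the mismatch cost game with exchangeable records. Unless the cover already contains every proper coalition in some group, its marginals give the same guarantee as *one additional record*. This holds whether the groups are single retailers or all sets that omit two retailers, and however many records are already available.

### 1.1. Contributions and paper outline

Let $p$ be the selling price, $c$ the ordering cost, and $\tau=(p-c)/p$ the critical ratio. Define

$$
g_n=\max_{0\le j\le n}\binom nj\tau^j(1-\tau)^{n-j},\qquad \alpha_n=\frac1{1-g_n},\qquad \alpha_0=\infty. \tag{1}
$$

Section 2 extends robust newsvendor games to general contracts and $n$ exchangeable records. Within this model, our contributions are as follows.

(1) In Section 3.1, we construct a contract that is $\alpha_n$-stable with $n\ge1$ records and no distributional information. We construct another that is $\alpha_{n+1}$-stable with $n\ge0$ records and known mean demands.

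(2) In Section 3.2, we prove that both factors are optimal. The second cannot be improved, in the worst case, by the marginals of any incomplete cover.

(3) For the information model of [7], where $n=0$, it follows that the best guarantee for every incomplete cover is $p/\min\{c,p-c\}$. We show that proportional sharing has no finite guarantee for these covers. This addresses the question about other allocation rules raised in [7].

Proofs are given in the appendices.

### 1.2. Related Literature and Modeling Choices

Hartman et al. [9] and Müller et al. [11] study the core of newsvendor games with a known distribution, and Chen and Zhang [5] obtain core allocations by duality. Anupindi et al. [1] divide realized transshipment gains at dual prices. For $n=0$, our contract is their allocation with every retailer stocking its mean demand. For $n\ge1$, it modifies the dual allocation of the empirical game.

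Sample-based stability has been studied for general cooperative games. Balkanski et al. [2] sample coalitions and their costs. Pantazis et al. [12] obtain high-probability guarantees from Wasserstein ambiguity sets when the value of the grand coalition is known. In our setting that value depends on an order which must itself be chosen from the data.

For a single newsvendor, Perakis and Roels [13] minimize regret under partial information such as moments. Cristi et al. [6] use Vandermonde constructions to show that even all moments guarantee no positive fraction of the optimal profit. The closest work on samples is by Besbes and Mouchtaki [3], who characterize the minimax relative regret with $n$ independent observations. We borrow their decomposition of the cost by demand levels and their use of two-point hard instances. Our problem adds a constraint for every coalition, dependence across periods, and marginal information. To our knowledge, formula (1) and the shift from $n$ to $n+1$ are new even for one newsvendor.

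Two other ideas come from elsewhere. Leave-one-out averaging is standard in learning theory [10]. Lower bounds obtained by decomposing one mixture over scales in two ways are developed by Hartline and Johnsen [8].

We make two modeling choices. First, we measure stability by mismatch cost, the only part of profit that pooling affects. Second, we assume that periods are exchangeable, as in distribution-free prediction [4]. This includes independent sampling, common unobserved market conditions, and random orderings of a fixed list of demands. Our guarantees hold for independent periods, but for $n\ge1$ their exact optimality is proved only for the exchangeable class.

## 2. Framework for Robust Newsvendor Games with Records

### 2.1. Newsvendor Games

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $0<c<p$. Demands are non-negative and have finite means. For a vector $\boldsymbol x$, write $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$. The profit from order $y$ and demand $D$ is

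$$
p\min\{D,y\}-cy=(p-c)D-p\,\ell(D-y),\qquad \ell(u)=\max\{\tau u,\,-(1-\tau)u\}.
$$

Thus $\ell$ is the mismatch cost in units of $p$. Under a joint distribution $P$, the optimal cost of a coalition $\mathcal S$ is

$$
C_P(\mathcal S)=\min_{y\ge0}\mathbb E_P\,\ell(d(\mathcal S)-y).
$$

The minimum is unchanged if $y$ ranges over $\mathbb R$.

Let $\mathcal N_1,\dots,\mathcal N_R$ be proper subsets that cover $\mathcal N$. The Fréchet class $\mathcal P(P_1,\dots,P_R)$, assumed non-empty, consists of all joint distributions with marginal $P_r$ on $\mathcal N_r$ for each $r$. We call the cover *incomplete* if some $\mathcal T\subsetneq\mathcal N$ is contained in no $\mathcal N_r$. Any other cover contains every set $\mathcal N\setminus\{i\}$, which is the case treated in [7, Theorem 2].

### 2.2. Contracts and Stability

The retailers observe records $\boldsymbol d^1,\dots,\boldsymbol d^n\in\mathbb R^N_+$ and then face demand $\boldsymbol d^0$. Given an ambiguity set $\mathcal P$, a law of $(\boldsymbol d^0,\dots,\boldsymbol d^n)$ is *admissible* if it is invariant under permutations of the periods and its one-period marginal $P$ belongs to $\mathcal P$. Write $D^t=d^t(\mathcal N)$.

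A *contract* consists of an order $y\ge0$, which depends on the records, and real charges $k_i$, which depend on the records and on $\boldsymbol d^0$. Both may use independent randomization. In every realization,

$$
k(\mathcal N)=\ell(D^0-y).
$$

Retailer $i$ receives $(p-c)d_i^0-pk_i$, so the payments add up to the realized profit.

**Definition 1.** For $\alpha\ge1$, a contract is *$\alpha$-stable* for $\mathcal P$ if, under every admissible law, the charges are integrable and

$$
\mathbb E\,k(\mathcal S)\le\alpha\,C_P(\mathcal S)\qquad\text{for all }\mathcal S\subsetneq\mathcal N. \tag{2}
$$

**Remark 1.** A *proportional decision* in [7] consists of an order with positive expected profit throughout $\mathcal P$, together with fixed profit shares $z_i$ that sum to one. For these contracts, Definition 1 with $n=0$ and $\alpha=1$ is the core condition of [7, Lemmas 1 and 3].

**Remark 2.** As in [7], a departing coalition chooses a fixed order, which may be tailored to $P$. If periods are independent, it loses nothing by ignoring the records. Otherwise this is a restriction: someone who knew the whole exchangeable law could sometimes infer $\boldsymbol d^0$ from the records.

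## 3. Optimal Contracts and the Value of Marginal Information

Throughout, $m=n+1$. Let $X$ and $Y$ be binomial with parameters $(m,\tau)$ and $(n,\tau)$, respectively. Write $\beta_l=\mathbb P(X=l)$ and $\gamma_j=\mathbb P(Y=j)$.

### 3.1. Existence of Approximately Stable Contracts

Consider one unit of stock at a given demand level. Call a period *low* if its total demand does not exceed this level. Suppose we buy a fraction $f_j$ of the unit when $j$ records are low. If $l$ of the $m$ periods are low, the cost summed over the $m$ choices of the current period is

$$
A_l=(1-\tau)\,l\,f_{l-1}+\tau(m-l)(1-f_l),\qquad l=0,\dots,m, \tag{3}
$$

where terms with a zero coefficient are omitted. The first lemma lets us choose the costs first and recover the ordering rule afterwards.

**Lemma 1.** *Let $A_0,\dots,A_m$ be a non-negative concave sequence with $\mathbb EA_X=m\tau(1-\tau)$. Then the numbers*

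$$
f_j=\frac{1}{m\tau(1-\tau)\gamma_j}\sum_{l>j}\beta_l\big(A_l-\tau(m-l)\big),\qquad j=0,\dots,n, \tag{4}
$$

*belong to $[0,1]$ and satisfy (3).*

We use one sequence below the mean total demand and another above it. Put

$$
J=\lfloor m\tau\rfloor,\qquad \pi=\mathbb P(X\le J),\qquad
\theta^*=1-\max\Big\{\frac{m\tau}{J+1},\frac{m(1-\tau)}{m-J}\Big\}.
$$

If the means are known, let $\theta=\theta^*$ and let $\boldsymbol\mu$ be the mean vector. If they are unknown and $n\ge1$, let $\theta=0$ and $\boldsymbol\mu=\boldsymbol 0$. In both cases define

$$
\alpha=\frac1{1-(1-\theta)\gamma_J},\qquad \lambda=\alpha\theta\pi,\qquad \lambda'=\alpha\theta(1-\pi),
$$

$$
a=\alpha(1-\tau)-\lambda',\qquad b=\alpha\tau-\lambda,
$$

$$
A^-_l=\min\{al,\ b(m-l)+m\lambda\},\qquad A^+_l=\min\{al+m\lambda',\ b(m-l)\}. \tag{5}
$$

**Lemma 2.** *The following statements hold.*

*(a) If $\theta=0$, then $\alpha=\alpha_n$. If $\theta=\theta^*$, then $\alpha=\alpha_{n+1}$. In both cases $a,b,\lambda,\lambda'\ge0$.*

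*(b) Both $A^-$ and $A^+$ satisfy the hypotheses of Lemma 1, and $A_0^-=A_m^+=0$.*

*(c) We have $-a\le A^\pm_{l-1}-A^\pm_l\le b$ for $1\le l\le m$, and $-m\lambda\le A_l^+-A_l^-\le m\lambda'$ for $0\le l\le m$.*

We can now describe the contract. Let $f^\pm$ be obtained from $A^\pm$ by (4), and let $j(\xi)$ be the number of records with total demand at most $\xi$. The order is

$$
y=\int_0^{\mu(\mathcal N)}f^-_{j(\xi)}\,d\xi+\int_{\mu(\mathcal N)}^\infty f^+_{j(\xi)}\,d\xi. \tag{6}
$$

Since $f_n^+=0$, we have $0\le y\le\max\{\mu(\mathcal N),D^1,\dots,D^n\}$.

Once $\boldsymbol d^0$ is observed, rank all $m$ periods by increasing total demand, breaking ties by index. If period $t$ has rank $l\in\{1,\dots,m\}$, give it the weight

$$
w_t=\begin{cases}A^-_{l-1}-A^-_l,&D^t\le\mu(\mathcal N),\\ A^+_{l-1}-A^+_l,&D^t>\mu(\mathcal N).\end{cases}
$$

The charges are

$$
k_i=\phi_i+\frac{\ell(D^0-y)-\phi(\mathcal N)}N,\qquad\text{where}\quad \phi_i=\frac1m\sum_{t=0}^nw_t(d_i^t-\mu_i). \tag{7}
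$$

Each retailer's deviations from $\mu_i$ are thus priced at common rates, and the remainder is shared equally. The next lemma shows that these rates collect enough in total without asking too much of any coalition.

**Lemma 3.** *Let $y^{-t}$ be the order (6) computed from all periods except $t$. The following hold in every realization.*

*(a) $\displaystyle\frac1m\sum_{t=0}^n\ell(D^t-y^{-t})\le\phi(\mathcal N)$.*

*(b) Fix $\mathcal S\subseteq\mathcal N$ and $\hat y\ge0$. Let $\eta=\lambda$ if $\hat y\le\mu(\mathcal S)$, and $\eta=-\lambda'$ otherwise. Then*

$$
\phi(\mathcal S)+\frac\eta m\sum_{t=0}^n\big(d^t(\mathcal S)-\mu(\mathcal S)\big)\le\frac\alpha m\sum_{t=0}^n\ell\big(d^t(\mathcal S)-\hat y\big).
$$

The term containing $\eta$ has expectation zero when $\boldsymbol\mu$ is the mean vector. This is the only use we make of marginal information.

**Theorem 1.** *Suppose that the $n$ records and the current demand are exchangeable.*

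*(a) For $n\ge1$, the contract (6)–(7) for unknown means is $\alpha_n$-stable for the set of all demand distributions.*

*(b) For $n\ge0$, the contract for known means is $\alpha_{n+1}$-stable for the set of all demand distributions with mean $\boldsymbol\mu$. In particular, every Fréchet class admits an $\alpha_{n+1}$-stable contract.*

*In both cases, inequality (2) also holds for $\mathcal S=\mathcal N$.*

Lemmas 1–3 and Theorem 1 are proved in Appendix A.

### 3.2. Non-existence of More Stable Contracts

The contract above ignores everything in the marginals except the means. We show in two steps that this loses nothing in the worst case. The first step concerns a single newsvendor, whose demand is centered and may be negative.

**Lemma 4.** *Let $1\le\alpha<\alpha_{n+1}$. There are finitely many finitely supported exchangeable laws $\Pi_q$ on $\mathbb Z^m$, whose one-period marginals $F_q$ have mean zero, together with weights $\omega_q>0$ and real numbers $y_q$ and $V$, such that*

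$$
\sum_q\omega_q\,\mathbb E_{\Pi_q}\ell(D^0-y)\ \ge\ V\ >\ \alpha\sum_q\omega_q\,\mathbb E_{F_q}\ell(D-y_q) \tag{8}
$$

*for every real-valued, possibly randomized, ordering rule $y=y(D^1,\dots,D^n)$.*

The second step places the laws $F_q$, up to a small error, inside one Fréchet class. For a finitely supported signed measure $\rho$ on $\mathbb Z^s$, define

$$
\|\rho\|=\sum_{\boldsymbol u}\big(1+|u_1+\dots+u_s|\big)\,|\rho(\boldsymbol u)|.
$$

For a measure $F$ on $\mathbb Z$, let $\iota F$ be its image under $u\mapsto(u,0,\dots,0)$. Convolution is denoted by $*$.

**Lemma 5.** *Let $s\ge2$ and $\epsilon>0$. Let $F_1,F_2,\dots$ be finitely many finitely supported distributions on $\mathbb Z$ with a common mean. There exist a finitely supported distribution $\Lambda$ on the zero-sum vectors of $\mathbb Z^s$, and finitely supported non-negative measures $\Gamma_q$ on $\mathbb Z^s$ with a common mass $\zeta$ and $\|\Gamma_q\|\le\epsilon$, such that the distributions*

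$$
Q_q=\frac{\iota F_q*\Lambda+\Gamma_q}{1+\zeta} \tag{9}
$$

*agree on every proper subset of the coordinates.*

The noise $\Lambda$ does not change total demand and does not depend on $q$. A record drawn from $\iota F_q*\Lambda$ therefore says no more about $q$ than its total does.

**Theorem 2.** *Let $n\ge0$, and require stability under all admissible exchangeable laws.*

*(a) If $1\le\alpha<\alpha_n$, no contract is $\alpha$-stable for the set of all demand distributions.*

*(b) For every incomplete cover and every $1\le\alpha<\alpha_{n+1}$, there are consistent, finitely supported marginals $P_1,\dots,P_R$ with positive demands such that no contract is $\alpha$-stable for $\mathcal P(P_1,\dots,P_R)$.*

Lemmas 4 and 5 and Theorem 2 are proved in Appendix B. Together, the two theorems show that an incomplete cover with $n$ records and no marginal information with $n+1$ records have the same optimal guarantee.

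**Remark 3.** i) For $\tau=1/2$, the factors $\alpha_1,\alpha_3,\alpha_{10}$ are $2$, $1.6$ and about $1.33$. For $\tau=0.9$, they are $10$, about $3.69$ and about $1.63$. By Stirling's formula, $\alpha_n-1$ is of order $n^{-1/2}$ for fixed $\tau$.

ii) The distributions $Q_q$ give the coordinate sum the same first $s-1$ moments, because a monomial of degree below $s$ omits a coordinate. The proof of Theorem 2(b) therefore also applies to a single newsvendor who knows any fixed positive number of initial moments. With $n$ exchangeable records, that newsvendor's optimal worst-case cost ratio is again $\alpha_{n+1}$.

We end with two results for the setting of [7], where the optimal guarantee is $\alpha_1=p/\min\{c,p-c\}$. The first shows that the choice of allocation rule matters. The second shows that the worst case occurs for ordinary marginals. Both are proved in Appendix C.

**Proposition 1.** *Let $n=0$. For every incomplete cover and every finite $\alpha\ge1$, there are consistent, finitely supported marginals with positive demands for which no proportional decision is $\alpha$-stable.*

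**Proposition 2.** *Let $n=0$ and let $N\ge4$ be even. Suppose that the groups are single retailers and every demand is uniform on $[0,1]$. An $\alpha$-stable contract exists if and only if $\alpha\ge p/\min\{c,p-c\}$.*

## 4. Conclusion

We have determined how close to the core a robust newsvendor game with exchangeable records can be brought by any contract. In the worst case, the marginals of an incomplete cover are worth one record, and the mean demands already supply that value. Requiring the guarantee for all coalitions leaves the factor the same as for a single newsvendor.

Particular marginals may allow a smaller factor, and our contracts guarantee individual rationality only up to the stated factor. We have not determined the optimal factor for independent periods with general $n$. It would be interesting to know whether coalition constraints remain free in that model, and what marginal information is worth there.

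## Appendix A: Proofs for the Existence Results

### A.1. Proof of Lemma 1

Put $\kappa=m\tau(1-\tau)$ and note that $\gamma_{-1}=\gamma_m=0$. We use the identities

$$
l\beta_l=m\tau\gamma_{l-1},\qquad (m-l)\beta_l=m(1-\tau)\gamma_l. \tag{10}
$$

After multiplication by $\beta_l$, equation (3) becomes

$$
\beta_lA_l=\kappa\big[\gamma_{l-1}f_{l-1}+\gamma_l(1-f_l)\big]. \tag{11}
$$

The sum in (4) vanishes for $j=m$. It also vanishes for $j=-1$, because $\mathbb EA_X=\kappa$. Subtracting consecutive sums therefore gives

$$
\kappa(\gamma_{l-1}f_{l-1}-\gamma_lf_l)=\beta_lA_l-\kappa\gamma_l,\qquad l=0,\dots,m,
$$

which is (11).

The sequence $A_l-\tau(m-l)$ is concave and non-negative at $l=m$. Hence it is non-negative on a final segment and negative before that segment. Its $\beta$-weighted total is zero, so all its weighted tail sums are non-negative. Thus $f_j\ge0$.

Next, subtract $\kappa\gamma_{l-1}=(1-\tau)l\beta_l$ from (11) and sum over $l\le j$. This gives

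$$
\kappa\gamma_j(1-f_j)=\sum_{l\le j}\beta_l\big(A_l-(1-\tau)l\big).
$$

The sequence $A_l-(1-\tau)l$ is concave, non-negative at $l=0$, and has weighted total zero. By the same argument, its weighted initial sums are non-negative. Thus $f_j\le1$. $\square$

### A.2. Proof of Lemma 2

(a) A binomial distribution with $n$ trials has a mode at $\lfloor(n+1)\tau\rfloor$. Hence $g_n=\gamma_J$ and $g_{n+1}=\max\{\beta_J,\beta_{J+1}\}$. By (10), the latter equals $(1-\theta^*)\gamma_J$. This gives the two values of $\alpha$.

Since $0\le J\le m\tau<J+1\le m$, we have $0\le\theta^*\le\min\{\tau,1-\tau\}$. Hence $a,b,\lambda,\lambda'\ge0$.

(b) Each sequence in (5) is a minimum of two non-negative affine functions of $l$. It is therefore non-negative and concave, and $A^-_0=A^+_m=0$.

We next identify where each minimum is attained. Note that $a+b=\alpha(1-\theta)$. The first argument of the minimum minus the second equals

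$$
\alpha\big[(1-\theta)l-m\tau\big]\ \text{ for }A^-,\qquad \alpha\big[m(1-\tau)-(1-\theta)(m-l)\big]\ \text{ for }A^+.
$$

Both expressions increase with $l$. Both are non-positive at $l=J$ and non-negative at $l=J+1$, because $J\le m\tau<J+1$ and $0\le\theta\le\theta^*$. So both minima are attained by the first argument for $l\le J$ and by the second for $l>J$.

Now use (10) and $\lambda(1-\pi)=\lambda'\pi=\alpha\theta\pi(1-\pi)$. For either sign,

$$
\begin{aligned}
\tfrac1m\mathbb EA^\pm_X&=a\tau\,\mathbb P(Y<J)+b(1-\tau)\,\mathbb P(Y>J)+\alpha\theta\pi(1-\pi)\\
&=\alpha\tau(1-\tau)(1-\gamma_J)+\alpha\theta\big[\pi(1-\pi)-(1-\pi)\tau\,\mathbb P(Y<J)-\pi(1-\tau)\,\mathbb P(Y>J)\big].
\end{aligned}
$$

The variable $X$ is distributed as $Y$ plus an independent Bernoulli variable with parameter $\tau$. Hence

$$
\mathbb P(Y<J)=\pi-(1-\tau)\gamma_J,\qquad \mathbb P(Y>J)=1-\pi-\tau\gamma_J.
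$$

Substitution shows that the bracket equals $\tau(1-\tau)\gamma_J$. Therefore

$$
\tfrac1m\mathbb EA_X^\pm=\alpha\tau(1-\tau)\big(1-(1-\theta)\gamma_J\big)=\tau(1-\tau).
$$

(c) The affine functions in (5) have slopes $a$ and $-b$, which gives the first claim. By the proof of (b), $A_l^+-A_l^-$ equals $m\lambda'$ for $l\le J$ and $-m\lambda$ for $l>J$. $\square$

### A.3. Proof of Lemma 3

(a) Let $f^{-t}(\xi)\in[0,1]$ be the integrand in (6) that defines $y^{-t}$. Then

$$
D^t-y^{-t}=\int_0^\infty\big(\mathbf 1\{D^t>\xi\}-f^{-t}(\xi)\big)\,d\xi.
$$

Since $\ell$ is a maximum of linear functions,

$$
\ell(D^t-y^{-t})\le\int_0^\infty\Big[(1-\tau)f^{-t}(\xi)\mathbf 1\{D^t\le\xi\}+\tau\big(1-f^{-t}(\xi)\big)\mathbf 1\{D^t>\xi\}\Big]d\xi.
$$

Let $l(\xi)$ count the periods, among all $m$, whose total is at most $\xi$. Removing a low period leaves $l(\xi)-1$ low records, and removing any other period leaves $l(\xi)$. Summing over $t$ and applying (3), we obtain

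$$
\sum_t\ell(D^t-y^{-t})\le\int_0^{\mu(\mathcal N)}A^-_{l(\xi)}\,d\xi+\int_{\mu(\mathcal N)}^\infty A^+_{l(\xi)}\,d\xi. \tag{12}
$$

For $\xi<\mu(\mathcal N)$, telescoping from $A_0^-=0$ gives $A^-_{l(\xi)}=-\sum_{t:D^t\le\xi}w_t$. For $\xi\ge\mu(\mathcal N)$, telescoping from $A_m^+=0$ gives $A^+_{l(\xi)}=\sum_{t:D^t>\xi}w_t$. The right side of (12) is therefore

$$
\sum_tw_t\big(D^t-\mu(\mathcal N)\big)=m\,\phi(\mathcal N).
$$

(b) Let $l=l(\mu(\mathcal N))$. Telescoping gives $\sum_tw_t=A_l^+-A_l^-$, which lies in $[-m\lambda,m\lambda']$ by Lemma 2(c). By the choice of $\eta$,

$$
\big(\hat y-\mu(\mathcal S)\big)\sum_t(w_t+\eta)\le0.
$$

Also $w_t\in[-a,b]$ and $\eta\in[-\lambda',\lambda]$, so $w_t+\eta\in[-\alpha(1-\tau),\alpha\tau]$. Thus $(w_t+\eta)u\le\alpha\ell(u)$ for all real $u$. It follows that

$$
\sum_t(w_t+\eta)\big(d^t(\mathcal S)-\mu(\mathcal S)\big)\le\sum_t(w_t+\eta)\big(d^t(\mathcal S)-\hat y\big)\le\alpha\sum_t\ell\big(d^t(\mathcal S)-\hat y\big).
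$$

Dividing by $m$ proves the claim. $\square$

### A.4. Proof of Theorem 1

The charges (7) sum to $\ell(D^0-y)$. They are integrable because the weights are bounded and the demands and the order have finite means.

The order (6) is symmetric in the records. By exchangeability, the variables $\ell(D^t-y^{-t})$ all have the same expectation. Lemma 3(a) gives $\mathbb E\ell(D^0-y)\le\mathbb E\phi(\mathcal N)$. Hence $\mathbb Ek(\mathcal S)\le\mathbb E\phi(\mathcal S)$ for every $\mathcal S\subseteq\mathcal N$.

Apply Lemma 3(b) with an order $\hat y$ that attains $C_P(\mathcal S)$. The number $\eta$ is not random. If the means are unknown, then $\eta=0$. If they are known, the sum multiplying $\eta$ has expectation zero. In both cases $\mathbb E\phi(\mathcal S)\le\alpha C_P(\mathcal S)$, and Lemma 2(a) identifies $\alpha$.

Finally, the marginals of a cover determine the mean demand of every retailer. $\square$

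## Appendix B: Proofs for the Non-existence Results

We use the following experiment repeatedly. Each of the $m$ periods independently takes a low value with probability $\tau$ and a high value otherwise. Let $X$ count the low periods and $Y$ the low records. Thus $X=Y+1$ if the current period is low, and $X=Y$ otherwise.

Suppose the two values differ by $h$. Every order between them has expected cost $\tau(1-\tau)h$, and other orders cost more. The current demand is independent of the records, so every ordering rule satisfies

$$
\mathbb E\,\ell(D^0-y)\ge\tau(1-\tau)h. \tag{13}
$$

Conditioning the experiment on an event determined by $X$ preserves exchangeability.

### B.1. Proof of Lemma 4

Let $B_h^-$ be the law of the experiment with values $\{-h,0\}$, and $B_h^+$ its law with values $\{0,h\}$. Write $B[E]$ for the restriction of $B$ to an event $E$, without normalization. Let $M$ be a mode of $X$, so that $\beta_M=g_{n+1}$.

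Fix integers $K,I\ge2$. For $h=1,K,\dots,K^{I-1}$, define the non-zero exchangeable measures

$$
\begin{aligned}
L_h&=\frac{1-\tau}{h}\,B_h^-[X>M]+\frac{\tau}{Kh}\,B_{Kh}^+[X\ge M],\\
H_h&=\frac{\tau}{h}\,B_h^+[X<M]+\frac{1-\tau}{Kh}\,B_{Kh}^-[X\le M].
\end{aligned}
$$

The laws $\Pi_q$ are the normalizations of these $2I$ measures, and the weights $\omega_q$ are their masses.

*Step 1: The means vanish.* We have

$$
\begin{aligned}
\int D^0\,dL_h&=\tau(1-\tau)\big[-\mathbb P(Y+1>M)+\mathbb P(Y\ge M)\big]=0,\\
\int D^0\,dH_h&=\tau(1-\tau)\big[\mathbb P(Y<M)-\mathbb P(Y+1\le M)\big]=0.
\end{aligned}
$$

*Step 2: The cost of an arbitrary rule.* Terms from adjacent scales are restricted to complementary events. Consequently, as measures,

$$
\sum_h(L_h+H_h)\ \ge\sum_{h\in\{K,\dots,K^{I-1}\}}\frac{(1-\tau)B_h^-+\tau B_h^+}{h}.
$$

By (13), the first inequality of (8) holds with $V=(I-1)\tau(1-\tau)$.

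*Step 3: The cost of the fixed orders.* Take $y_q=-h$ for $L_h$ and $y_q=h$ for $H_h$. To estimate their total cost, replace the order by $0$ on the second term of each measure. These two terms have total mass at most $1/(Kh)$ and $\ell$ is 1-Lipschitz, so the cost changes by at most $1/K$.

After this replacement, the four terms cost $\tau(1-\tau)$ times, respectively,

$$
(1-\tau)\mathbb P(Y>M),\qquad \tau\,\mathbb P(Y\ge M),\qquad \tau\,\mathbb P(Y<M-1),\qquad (1-\tau)\mathbb P(Y<M).
$$

These four numbers add up to

$$
1-(1-\tau)\gamma_M-\tau\gamma_{M-1}=1-\beta_M=\frac1{\alpha_{n+1}}.
$$

This use of Pascal's rule is where the additional record appears. Summing over $h$ gives

$$
\sum_q\omega_q\,\mathbb E_{F_q}\ell(D-y_q)\le I\Big(\frac{\tau(1-\tau)}{\alpha_{n+1}}+\frac1K\Big).
$$

Since $\alpha<\alpha_{n+1}$, the second inequality of (8) holds for large $K$ and $I$. $\square$

### B.2. Proof of Lemma 5

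*Step 1: Matching higher moments.* Let $W$ be a large integer. Choose a signed measure $\sigma_q=\sum_{j=0}^{s-1}e_{qj}\delta_{jW}$ with the same moments of orders $0,\dots,s-1$ as $F_1-F_q$. This amounts to solving the non-singular Vandermonde system

$$
\sum_{j=0}^{s-1}e_{qj}\,j^{\,i}=W^{-i}\int u^i\,d(F_1-F_q),\qquad i=0,\dots,s-1.
$$

The right side vanishes for $i=0$ and $i=1$. Hence $e_{qj}=O(W^{-2})$ and $\|\iota\sigma_q\|=O(W^{-1})$. The signed measure $\nu_q=F_q+\sigma_q-F_1$ has vanishing moments of orders $0,\dots,s-1$.

*Step 2: Removing the proper marginals.* Identify a finitely supported signed measure with its generating Laurent polynomial. Setting $x_i=1$ sums out coordinate $i$. Setting every variable equal to $x$ gives the image under the coordinate sum.

By Step 1, $\nu_q(x)$ has a zero of order at least $s$ at $x=1$. So $\nu_q(x)=(1-x)^sG_q(x)$ for a Laurent polynomial $G_q$. Define

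$$
\Sigma_q(x_1,\dots,x_s)=G_q(x_1)\prod_{i=1}^s(1-x_i).
$$

All proper marginals of $\Sigma_q$ vanish, and its image under the coordinate sum is $\nu_q$.

*Step 3: Averaging over a large box.* The measure $E_q=\Sigma_q-\iota\nu_q$ has mass zero on each level set of the coordinate sum. It is therefore a finite linear combination of differences $\delta_{\boldsymbol u}-\delta_{\boldsymbol u'}$ in which $\boldsymbol u$ and $\boldsymbol u'$ have equal sums.

Let $\Lambda$ be uniform on the zero-sum integer vectors whose last $s-1$ coordinates belong to $\{1,\dots,Z\}$. Its translates by $\boldsymbol u$ and $\boldsymbol u'$ lie in the same level set and overlap in all but a fraction $O(1/Z)$ of their points. Thus $\|E_q*\Lambda\|\to0$ as $Z\to\infty$ with $W$ fixed.

Convolution with $\Lambda$ preserves coordinate sums, so it does not increase the norm. By choosing first $W$ and then $Z$ large, we can make all the measures

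$$
\rho_q=(\iota\sigma_q+E_q)*\Lambda
$$

arbitrarily small in norm. Each has mass zero.

*Step 4: Restoring non-negativity.* Put $\Gamma_q=\rho_q+\sum_{q'}|\rho_{q'}|$. These measures are non-negative and have a common mass $\zeta$. By Step 3, we may assume that $\|\Gamma_q\|\le\epsilon$. Finally,

$$
\iota F_q*\Lambda+\Gamma_q=\iota F_1*\Lambda+\Sigma_q*\Lambda+\sum_{q'}|\rho_{q'}|.
$$

Only the middle term on the right depends on $q$, and its proper marginals vanish. $\square$

### B.3. Proof of Theorem 2

(a) Give all retailers the same demand, generated by the experiment with values $\{1,2\}$. Conditioning on $X>J$ and on $X\le J$ gives two admissible laws. Under the first, bound each retailer's optimal cost by the cost of ordering $1$. Under the second, bound it by the cost of ordering $2$.

Suppose that a contract is $\alpha$-stable. Sum (2) over the single retailers, and average the two resulting inequalities with weights $\mathbb P(X>J)$ and $\mathbb P(X\le J)$. By (13),

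$$
N\tau(1-\tau)\le\alpha N\tau(1-\tau)\big[\mathbb P(Y>J)+\mathbb P(Y<J)\big]=\alpha N\tau(1-\tau)(1-g_n).
$$

This is impossible if $\alpha<\alpha_n$.

(b) Let $\mathcal T\subsetneq\mathcal N$ be contained in no group. Then $s=|\mathcal T|\ge2$. Take the laws of Lemma 4, and apply Lemma 5 to their one-period marginals with a small $\epsilon>0$.

For each $q$, generate $m$ vectors on $\mathcal T$ as follows. Draw $m$ scalars from $\Pi_q$, place each in the first coordinate, and add an independent draw from $\Lambda$ to each vector. Then, independently in every period, replace the vector with probability $\zeta/(1+\zeta)$ by a fresh draw from $\Gamma_q/\zeta$. If $\zeta=0$, there are no replacements. The result is exchangeable and has one-period law $Q_q$.

Set the coordinates outside $\mathcal T$ to zero. Then add to every coordinate a constant $\bar d$, independent of $q$, that makes all demands positive. Call the resulting one-period law $P^{(q)}$.

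Every $\mathcal N_r\cap\mathcal T$ is a proper subset of $\mathcal T$. Hence the laws $P^{(q)}$ share a marginal $P_r$ on each $\mathcal N_r$, and all the constructed laws are admissible for $\mathcal P(P_1,\dots,P_R)$.

Suppose that a contract is $\alpha$-stable for this class. The coalition $\mathcal N\setminus\mathcal T$ has constant demand, so its optimal cost is zero. Adding (2) for $\mathcal T$ and for its complement, and using (9), gives under the $q$th law

$$
\mathbb E\,\ell(D^0-y)\le\alpha\,C_{P^{(q)}}(\mathcal T)\le\alpha\Big[\mathbb E_{F_q}\ell(D-y_q)+(1+|y_q|)\epsilon\Big]. \tag{14}
$$

The contract also defines a randomized ordering rule $y'$ for the scalar problem. This rule turns scalar records into demand vectors as above, with no replacements, applies the contract's ordering rule, and subtracts $N\bar d$. It does not depend on $q$.

No period is replaced with probability $(1+\zeta)^{-m}\ge(1+\epsilon)^{-m}$, independently of the other draws. Since $\ell\ge0$, the left side of (14) is at least $(1+\epsilon)^{-m}\,\mathbb E_{\Pi_q}\ell(D^0-y')$. Multiplying by $\omega_q$, summing, and applying (8), we obtain

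$$
(1+\epsilon)^{-m}V\le\alpha\sum_q\omega_q\Big[\mathbb E_{F_q}\ell(D-y_q)+(1+|y_q|)\epsilon\Big].
$$

The quantities $V$, $\omega_q$, $F_q$ and $y_q$ do not depend on $\epsilon$. For small $\epsilon$, this contradicts the strict inequality in (8). $\square$

## Appendix C: Proofs for Games without Records

### C.1. Proof of Proposition 1

Let $\mathcal T\subsetneq\mathcal N$ be contained in no group. Apply Lemma 5 on $\mathcal T$ with $F_1=\delta_0$ and $F_2$ uniform on $\{-1,1\}$, and shift the demands to make them positive. Give the other retailers positive constant demands whose total is $\mu(\mathcal T)$, the mean demand of $\mathcal T$. This yields two distributions in one Fréchet class, with

$$
C_{P^{(1)}}(\mathcal T)\le\epsilon,\qquad C_{P^{(2)}}(\mathcal T)\ge\frac{\min\{\tau,1-\tau\}}{1+\epsilon}.
$$

Let $(y,\boldsymbol z)$ be an $\alpha$-stable proportional decision. Put $U=\tau\mu(\mathcal T)$ and $\ell_q=\mathbb E_{P^{(q)}}\ell(D^0-y)$. In units of $p$, the expected total profit under $P^{(q)}$ is $2U-\ell_q>0$.

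Condition (2) for $\mathcal N\setminus\mathcal T$ under $P^{(2)}$ reads $(1-z(\mathcal T))(2U-\ell_2)\ge U$. Hence

$$
z(\mathcal T)\le\frac{U-\ell_2}{2U-\ell_2}.
$$

Under $P^{(1)}$, the expected charge to $\mathcal T$ is $U-z(\mathcal T)(2U-\ell_1)$. If $z(\mathcal T)\le0$, this is at least $U$. Otherwise it is at least

$$
U-2Uz(\mathcal T)\ge\frac{U\ell_2}{2U-\ell_2}\ge\frac{\ell_2}2.
$$

Both $U$ and $\ell_2$ are at least $C_{P^{(2)}}(\mathcal T)$, since they are the costs to $\mathcal T$ of the orders $0$ and $y-\mu(\mathcal T)$. Condition (2) for $\mathcal T$ under $P^{(1)}$ therefore gives

$$
\frac{\min\{\tau,1-\tau\}}{2(1+\epsilon)}\le\alpha\epsilon,
$$

which fails for small $\epsilon$. $\square$

### C.2. Proof of Proposition 2

Existence for $\alpha\ge\alpha_1=p/\min\{c,p-c\}$ follows from Theorem 1(b).

For the converse, divide the retailers into pairs. Let $U$ be uniform on $[0,1]$ and let $\epsilon\in[0,1)$. Give every pair the demands $U$ and $1-\operatorname{frac}(U+\epsilon)$, where $\operatorname{frac}$ denotes the fractional part. All marginals are uniform, and each pair has total demand

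$$
1-\epsilon+\mathbf 1\{U\ge1-\epsilon\}.
$$

The optimal cost of a pair is $\min\{\tau\epsilon,(1-\tau)(1-\epsilon)\}$.

Suppose that a contract is $\alpha$-stable, and sum (2) over the pairs. For $\epsilon=0$, this forces $y=N/2$ almost surely. For $0<\epsilon<1$, it then gives

$$
\frac N2\,\epsilon(1-\epsilon)\le\alpha\,\frac N2\min\{\tau\epsilon,(1-\tau)(1-\epsilon)\}.
$$

Letting $\epsilon$ tend to $0$ and to $1$ yields $\alpha\ge\max\{1/\tau,1/(1-\tau)\}=\alpha_1$. $\square$
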